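\documentclass[12pt]{amsart}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,mathtools}
\usepackage[T1]{fontenc}
\usepackage[colorlinks=true,linkcolor=red,citecolor=blue,urlcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\DeclareMathOperator{\val}{val}
\DeclareMathOperator{\GL}{GL}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Ocal}{\mathcal{O}}

\title{The Gaussian entropy map in valued fields via Cramer's rule}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
El Maazouz proved that the entropy vector of a lattice over a non-archimedean valued field is supermodular. He also proved that, over a local field, it is the coefficient vector of a tropical polynomial giving the law of the valuation of a uniform point of the lattice. We give a short, self-contained proof of both statements. The tropical polynomial comes from one application of Cramer's rule, and each supermodular inequality comes from one block determinant. We need no Smith or Hermite normal form, no induction on the dimension and no matroid theory.
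\end{abstract}

\maketitle

\section{Introduction and notation}

Evans \cite{Eva01} introduced Gaussian measures over local fields, and El Maazouz \cite{EM22} studied their entropy map. This note gives a simpler proof of the main theorem of \cite{EM22}. We first recall the real statement on which that theorem is modelled.

\subsection{Entropy of real Gaussian distributions}
Write $[d]=\{1,\dots,d\}$. A real Gaussian vector with positive definite covariance matrix $\Sigma$ has one marginal for each $I\subset[d]$. Up to sign and normalization, the entropy of this marginal is $h_I=-\log\det\Sigma_{I\times I}$. Koteljanskii's determinant inequality says that these numbers are \emph{supermodular}:
\[
h_I+h_J\le h_{I\cap J}+h_{I\cup J}\qquad\text{for all } I,J\subset[d].
\]

\subsection{Main results}
Let $K$ be a field with a non-archimedean valuation $\val\colon K\to\R\cup\{\infty\}$ and valuation ring $\Ocal$. Here the covariance matrix is replaced by a \emph{lattice}, that is, a module $\Lambda=A\Ocal^d$ with $A\in\GL_d(K)$. Its \emph{entropy} is $h(\Lambda)=\val\det A$.

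We write $\Lambda_I\subset K^I$ for the projection of $\Lambda$ to the coordinates in $I$, and $A_{I\times J}$ for the submatrix of $A$ with rows $I$ and columns $J$. For $v\in\Z^d$ we put $v_I=\sum_{i\in I}v_i$. The empty determinant equals $1$.

\begin{theorem}[El Maazouz \cite{EM22}]\label{thm:main}
Let $\Lambda=A\Ocal^d$ be a lattice over a non-archimedean valued field $K$.
\begin{enumerate}
\item Every $\Lambda_I$ is a lattice. Its entropy $h_I(\Lambda)\coloneqq h(\Lambda_I)$ depends only on $\Lambda$ and $I$, and
\begin{equation}\label{eq:minors}
h_I(\Lambda)=\min_{J\subset[d],\ |J|=|I|}\val\det A_{I\times J}.
\end{equation}
\item Suppose that $K$ is a local field with $\val(K^\times)=\Z$ and residue field of size $q$. If $X$ is uniformly distributed on $\Lambda$, then for all $v\in\Z^d$,
\begin{equation}\label{eq:tail}
-\log_q\Prob\bigl(\val X_i\ge v_i\text{ for all }i\bigr)=\max_{I\subset[d]}\bigl(v_I-h_I(\Lambda)\bigr).
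\end{equation}
In particular, the numbers $h_I(\Lambda)$ determine the law of $(\val X_1,\dots,\val X_d)$.
\item Over any $K$, and for all $I,J\subset[d]$,
\begin{equation}\label{eq:super}
h_I(\Lambda)+h_J(\Lambda)\le h_{I\cap J}(\Lambda)+h_{I\cup J}(\Lambda).
\end{equation}
\end{enumerate}
\end{theorem}

The theorem settled a conjecture of El Maazouz and Tran \cite{ET19}, which grew out of the search for tropical Gaussians \cite{Tra18}. In \cite{EM22}, formula \eqref{eq:tail} is first checked for diagonal lattices. It is then rewritten in terms of auxiliary $\GL_d(K)$-invariants of pairs of lattices, and transported to the general case by a simultaneous diagonalization, which rests on the Smith normal form. The inequalities \eqref{eq:super} are reduced to the facets of the supermodular cone and proved by induction, using the Hermite normal form.

The inequalities can also be reached through valuated matroids, since the valuations of the minors of $A$ form a valuated bimatroid \cite{Mur95,GRSU24}. For fields with a splitting and an infinite residue field, they follow from the work of Al Ahmadieh, Rinc\'on, Vinzant and Yu \cite[Theorem 3.2, Lemma 3.4, Remark 3.6]{ARVY24}. That route uses a generic change of basis and the theory of $M^\natural$-concave functions.

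Our proof is direct. The event in \eqref{eq:tail} says that $2d$ linear forms in $d$ variables take values in $\Ocal$. If we keep the $d$ forms with the largest determinant, Cramer's rule makes the others redundant, so the probability is read off from that determinant. For \eqref{eq:super} we write down a square matrix with columns in $\Lambda_I\times\Lambda_J$ whose determinant has valuation $h_{I\cap J}+h_{I\cup J}$.

The devices themselves are classical, and we claim only the resulting proof. Choosing a largest minor and applying Cramer's rule is the argument behind Auerbach bases. It is also how volumes of cube slices are computed at finite places in the geometry of numbers, as in Bombieri and Vaaler \cite{BV83}. Adjoining an identity block to turn all minors into maximal minors is standard; see \cite[Example 2.3]{GRSU24}. Block determinants with repeated rows are the traditional way to prove Sylvester's exchange identity and the Pl\"ucker relations. Finally, \eqref{eq:super} is a local form of the inequality for heights of subspaces due to Schmidt \cite{Sch91} and to Struppeck and Vaaler \cite{SV90}. We do not rely on any of these results.

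Section \ref{sec:background} contains the one lemma that we need. Parts (1) and (2) of Theorem \ref{thm:main} are proved in Section \ref{sec:entropy}, and part (3) in Section \ref{sec:super}. Section \ref{sec:general} notes two extensions.

\section{Background on valued fields and Gaussian measures}\label{sec:background}

\subsection{Valued fields and lattices}
Let $K$ be any non-archimedean valued field, so that $\Ocal=\{x\in K:\val x\ge0\}$. A \emph{representative} of a lattice $L\subset K^r$ is a matrix $B\in\GL_r(K)$ with $L=B\Ocal^r$. If the columns of an $r\times r$ matrix $G$ lie in $L$, then $G=BC$ for a matrix $C$ with entries in $\Ocal$. Therefore
\begin{equation}\label{eq:contain}
\val\det G\ \ge\ \val\det B.
\end{equation}
Applying this in both directions to two representatives shows that $h(L)=\val\det B$ depends only on $L$.

\begin{lemma}\label{lem:cramer}
Let a finite list of vectors span $K^r$. Choose $r$ of them whose determinant has the least valuation. Then the chosen vectors form a basis of $K^r$, and every vector of the list is an $\Ocal$-linear combination of them.
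\end{lemma}

\begin{proof}
The chosen determinant $\Delta$ is nonzero because the list spans. By Cramer's rule, each coordinate of a vector of the list in the chosen basis is $\Delta'/\Delta$, where $\Delta'$ is again a determinant of $r$ vectors of the list. By minimality, $\val(\Delta'/\Delta)\ge0$.
\end{proof}

\subsection{Local fields and Gaussian measures}
Now let $K$ be a local field with $\val(K^\times)=\Z$, uniformizer $\pi$ and residue field of size $q$. Let $\mu$ be the Haar measure on $K^d$ with $\mu(\Ocal^d)=1$. We use the usual change of variables formula
\begin{equation}\label{eq:haar}
\mu(gE)=q^{-\val\det g}\,\mu(E)\qquad(g\in\GL_d(K),\ E\subset K^d\text{ Borel}).
\end{equation}
Indeed, it holds for diagonal $g$ because $\pi^k\Ocal$ has index $q^k$ in $\Ocal$ for $k\ge 0$. It holds for shears $x_i\mapsto x_i+cx_j$ by Fubini's theorem and translation invariance. Every invertible matrix is a product of matrices of these two kinds.

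The non-degenerate Gaussian measures of \cite{Eva01} are the uniform probability measures on lattices. By \eqref{eq:haar}, if $Z$ is uniform on $\Ocal^d$, then $AZ$ is uniform on $\Lambda=A\Ocal^d$. Its density on $\Lambda$ is the constant $q^{h(\Lambda)}$, which explains the name entropy.

\section{The entropy map and the tail distribution}\label{sec:entropy}

We first check that the entropy map $H(\Lambda)=(h_I(\Lambda))_{I\subset[d]}$ is well defined.

\begin{proposition}\label{prop:defined}
Over any non-archimedean valued field, each projection $\Lambda_I$ of a lattice $\Lambda=A\Ocal^d$ is a lattice, and its entropy is given by \eqref{eq:minors}.
\end{proposition}

\begin{proof}
The columns of $A_{I\times[d]}$ generate $\Lambda_I$ over $\Ocal$ and span $K^I$. If $J$ attains the minimum in \eqref{eq:minors}, then $A_{I\times J}$ is a representative of $\Lambda_I$ by Lemma \ref{lem:cramer}.
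\end{proof}

The same lemma, applied to linear forms, gives the tropical polynomial. Let $K$ be local, let $X$ be uniform on $\Lambda$, and put $V=(\val X_1,\dots,\val X_d)$. Let $Q_\Lambda(v)=\Prob(V\ge v)$, where the order is coordinatewise.

\begin{theorem}\label{thm:tail}
Over a local field, $-\log_qQ_\Lambda(v)=\max_{I\subset[d]}(v_I-h_I(\Lambda))$ for every $v\in\Z^d$.
\end{theorem}

\begin{proof}
Write $X=AZ$ with $Z$ uniform on $\Ocal^d$. Then $Q_\Lambda(v)$ is the measure of the set of $z\in K^d$ at which the $2d$ linear forms
\begin{equation}\label{eq:forms}
z_1,\ \dots,\ z_d,\qquad \pi^{-v_1}(Az)_1,\ \dots,\ \pi^{-v_d}(Az)_d
\end{equation}
all take values in $\Ocal$. Choose $d$ of these forms whose coefficient matrix $N$ has determinant of least valuation. By Lemma \ref{lem:cramer}, the other forms are $\Ocal$-linear combinations of them. So the set is $N^{-1}\Ocal^d$, and \eqref{eq:haar} gives $Q_\Lambda(v)=q^{\val\det N}$.

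A choice of $d$ forms consists of the forms $\pi^{-v_i}(Az)_i$ with $i\in I$ and the forms $z_j$ with $j\notin J$, where $|I|=|J|$. Its determinant is $\pm\pi^{-v_I}\det A_{I\times J}$. Hence, by \eqref{eq:minors},
\[
\val\det N=\min_{|I|=|J|}\bigl(\val\det A_{I\times J}-v_I\bigr)=\min_{I\subset[d]}\bigl(h_I(\Lambda)-v_I\bigr).\qedhere
\]
\end{proof}

Coordinate hyperplanes have measure zero, so $V\in\Z^d$ almost surely. Let $e_S$ be the indicator vector of $S\subset[d]$. Inclusion--exclusion gives
\[
\Prob(V=v)=\sum_{S\subset[d]}(-1)^{|S|}\,Q_\Lambda(v+e_S),
\]
so $H(\Lambda)$ determines the law of $V$. This proves parts (1) and (2) of Theorem \ref{thm:main}.

\begin{example}
Take $A=\left(\begin{smallmatrix}1&0\\ \pi&\pi^2\end{smallmatrix}\right)$, as in an example of \cite{EM22}, and $v=(1,3)$. The forms \eqref{eq:forms} are $z_1$, $z_2$, $\ell_1=\pi^{-1}z_1$ and $\ell_2=\pi^{-2}z_1+\pi^{-1}z_2$. The pair $\ell_1,\ell_2$ has determinant $\pi^{-2}$, of least valuation. The other two forms are redundant, since $z_1=\pi\ell_1$ and $z_2=\pi\ell_2-\ell_1$. Thus $Q_\Lambda(v)=q^{-2}$, in agreement with $\max(0,\,v_1,\,v_2-1,\,v_1+v_2-2)=2$.
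\end{example}

\section{Supermodularity of the entropy map}\label{sec:super}

In this section $K$ is an arbitrary non-archimedean valued field.

\begin{theorem}\label{thm:super}
For every lattice $\Lambda=A\Ocal^d$ and all $I,J\subset[d]$,
\[
h_I(\Lambda)+h_J(\Lambda)\le h_{I\cap J}(\Lambda)+h_{I\cup J}(\Lambda).
\]
\end{theorem}

\begin{proof}
Choose column sets $S$ and $T$ attaining the minimum in \eqref{eq:minors} for $I\cup J$ and for $I\cap J$, respectively. The matrix
\[
G=\begin{pmatrix}A_{I\times S}&0\\ A_{J\times S}&A_{J\times T}\end{pmatrix}
\]
is square, because $|S|+|T|=|I|+|J|$. Its columns lie in the lattice $\Lambda_I\times\Lambda_J$. This lattice has a block diagonal representative, so its entropy is $h_I(\Lambda)+h_J(\Lambda)$. By \eqref{eq:contain},
\[
\val\det G\ge h_I(\Lambda)+h_J(\Lambda).
\]
Each $i\in I\cap J$ labels two rows of $G$. Subtract the upper one from the lower one, and move the resulting rows to the bottom. Up to the order of the rows, we obtain
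\[
\begin{pmatrix}A_{(I\cup J)\times S}&*\\ 0&A_{(I\cap J)\times T}\end{pmatrix}.
\]
Hence $\val\det G=h_{I\cup J}(\Lambda)+h_{I\cap J}(\Lambda)$.
\end{proof}

This is part (3), so the proof of Theorem \ref{thm:main} is complete.

\begin{example}
Let $d=3$, $I=\{1,2\}$ and $J=\{2,3\}$. Let $a_{2t}$ be an entry of least valuation in the second row of $A=(a_{ij})$. Then
\[
\det G=\det\begin{pmatrix}
a_{11}&a_{12}&a_{13}&0\\
a_{21}&a_{22}&a_{23}&0\\
a_{21}&a_{22}&a_{23}&a_{2t}\\
a_{31}&a_{32}&a_{33}&a_{3t}
\end{pmatrix}=-a_{2t}\det A,
\]
and \eqref{eq:contain} reads $h_{12}+h_{23}\le h_2+h_{123}$.
\end{example}

\section{The entropy map beyond lattices and real valuations}\label{sec:general}

The following remarks are not needed for Theorem \ref{thm:main}.

\begin{remark}
Proposition \ref{prop:defined} and Theorem \ref{thm:super} involve only sums and finite minima of valuations. Their proofs therefore apply unchanged to valuations with values in any totally ordered abelian group.
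\end{remark}

\begin{remark}
Degenerate Gaussians are covered as well. Let $\Lambda=A\Ocal^n$ for an arbitrary $d\times n$ matrix $A$. If $\Lambda_I$ spans $K^I$, it is a lattice by Lemma \ref{lem:cramer}, and we put $h_I=h(\Lambda_I)$. Otherwise we put $h_I=\infty$. Then \eqref{eq:minors} holds with $J\subset[n]$ and $\min\emptyset=\infty$. Inequality \eqref{eq:super} is trivial if $h_{I\cup J}=\infty$, and otherwise it is Theorem \ref{thm:super} for the lattice $\Lambda_{I\cup J}$.

Suppose now that $K$ is local and $Z$ is uniform on $\Ocal^n$. The law of $AZ$ is invariant under translation by $\Lambda$, so it is the Haar probability measure of $\Lambda$. The proof of Theorem \ref{thm:tail}, with $n+d$ forms in $n$ variables, gives \eqref{eq:tail} for this measure.
\end{remark}

\section{Conclusion}

The minors of least valuation account for all of Theorem \ref{thm:main}. They give representatives of the marginals $\Lambda_I$, they select the conditions that define a tail event, and two of them combine into the determinant that proves supermodularity. Local compactness is used only to interpret a determinant as a probability.

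\end{document}
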